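\documentclass[12pt, reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=3cm,bottom=3cm,left=3cm,right=3cm]{geometry}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]
\newtheorem{nota}{Notation}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{center}
\textbf{\large Power-law tails of a randomized inertial block-coordinate fixed point algorithm}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent\textbf{Abstract} In this paper, we ask how far the almost sure convergence of the randomized inertial Krasnosel'skii-Mann algorithm of Wen, Yue, Tang and Peng can be strengthened to bounds that hold with high probability. We assume a start from rest, equal activation probabilities, and constant inertia $\alpha$ and relaxation $\lambda<(1-\alpha)^2/(1-\alpha+2\alpha^2)$. Put $r_*=(1-\alpha)/\lambda-\alpha^2/(1-\alpha)$. We construct sequences of planar rotations for which the distance to the solution grows by a factor $t$ with probability at least $t^{-2r_*}-o(1)$. If $\alpha=0$, or if $\lambda\le c_0(1-\alpha)^2$ for an absolute constant $c_0$, we prove that $t^{-2r_*}$ is exactly the worst case over all sequences of quasinonexpansive operators and all such sweeping rules. In these two regimes the best bound on the sum of squared residuals at confidence $1-\delta$ is of order $\delta^{-1/r_*}$, which is $\delta^{-\lambda}$ without inertia. For the remaining parameters we give an explicit smaller exponent, and we show that $2r_*$ is still the critical moment for affine operators on two blocks chosen by a fair coin.

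\medskip
\noindent\textbf{MR(2020) Subject Classification} 47H09, 47J26, 60G42, 90C25

\section{Introduction}

Random block-coordinate methods look for a fixed point in a product space by updating a randomly chosen set of blocks at each step. Through resolvents they include many splitting methods for monotone inclusions and saddle point problems. Combettes and Pesquet \cite{CP} proved their almost sure convergence by showing that a weighted squared distance to a solution decreases in conditional expectation. Along an individual run the distance may increase, so one would like to know how likely a bad run is.

Inertial methods extrapolate before each step \cite{AA,BCH}. With constant parameters, the deterministic inertial Krasnosel'skii-Mann iteration converges when
\begin{equation}\label{range}
0\le\alpha<1,\qquad 0<\lambda<\frac{(1-\alpha)^2}{1-\alpha+2\alpha^2};
\end{equation}
see \cite[(18)]{MFP}. Wen, Yue, Tang and Peng \cite{WYTP} combined inertia with random sweeping. For quasinonexpansive operators $T_n=(T_{i,n})_{1\le i\le m}$, activation variables $\varepsilon_{i,n}\in\{0,1\}$ and constant parameters, their algorithm reads
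\begin{equation}\label{alg}
\left\{\begin{array}{l}
w_n=x_n+\alpha(x_n-x_{n-1}),\\
x_{i,n+1}=w_{i,n}+\varepsilon_{i,n}\lambda(T_{i,n}w_n-w_{i,n}),\quad i=1,\dots,m.
\end{array}\right.
\end{equation}
Their conclusions are almost sure statements. The second moment argument behind them bounds the probability of moving $t$ times farther from a solution by $O(t^{-2})$. It bounds the sum of squared residuals by $O(1/\delta)$ with probability $1-\delta$.

Later work includes mean-square rates for block-coordinate iterations \cite{CP2}, and $L^2$ boundedness and $L^1$ convergence in a general stochastic framework \cite{CM}. High-probability estimates are given in \cite{BMCD} for a model with random coordinate updates and sub-Weibull errors, and in \cite{ACHLR} for randomized solvers such as the Kaczmarz method. It is known since Kesten \cite{K} that multiplicative noise creates power laws; see \cite{GSZ} for stochastic gradient descent. The closest result we know is due to Durmus et al.\ \cite{DMNSSW}. For stable linear stochastic approximation, they prove polynomial concentration of an order depending on the step size and show that exponential concentration can fail. None of these works determines the tail exponent of \eqref{alg}, even for $\alpha=0$.

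We study this exponent when the iteration starts from rest, all blocks have the same activation probability, and \eqref{range} holds. Let $y$ be a common fixed point of the $T_n$ and put
\[
r_*=\frac{1-\alpha}{\lambda}-\frac{\alpha^2}{1-\alpha}.
\]
Our main result is that, if $\alpha=0$ or $\lambda\le c_0(1-\alpha)^2$ with $c_0$ an absolute constant, then
\begin{equation}\label{main}
\sup\ \PP\Big[\sup_n\|x_n-y\|\ge t\|x_1-y\|\Big]=t^{-2r_*}\qquad\text{for every }t>1.
\end{equation}
The outer supremum runs over all product spaces, all such sweeping rules and all sequences of quasinonexpansive operators. The lower bound holds on the whole range \eqref{range}. It uses two scalar blocks and rotations that depend on $n$, as \cite{WYTP} permits. A single fixed rotation already has a power-law tail, with a larger exponent. On the whole range \eqref{range} we also prove the upper bound with an explicit $r_->1$ in place of $r_*$, and we show that $2r_*$ is the critical moment for affine operators on two blocks chosen by a fair coin.

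The paper proceeds as follows. Section 2 develops a Fej\'er inequality for powers above two. Section 3 proves the upper bounds with exponent $r_*$, and Section 4 constructs the examples. Section 5 applies the results to residual bounds and to monotone inclusions.

\section{Stochastic inertial Fej\'er monotonicity of higher order}

\begin{nota}\label{nota}
Let $H=H_1\oplus\cdots\oplus H_m$ be a direct sum of separable real Hilbert spaces. For $\varepsilon\in\{0,1\}^m$ write $\varepsilon h=(\varepsilon_ih_i)_i$, so that $\|\varepsilon h\|^2=\ip{\varepsilon h}{h}$. An operator $T$ is quasinonexpansive if $\|Tx-y\|\le\|x-y\|$ for all $x\in H$ and $y\in Fix(T)$. Unless stated otherwise, we run \eqref{alg} for $n\ge1$ under these assumptions:\\
(i) The $T_n$ are measurable and quasinonexpansive, with a common fixed point $y$.\\
(ii) The $\varepsilon_n$ are independent and identically distributed, and $\PP[\varepsilon_{i,n}=1]=p>0$ for all $i$. The entries of $\varepsilon_n$ may be dependent.\\
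(iii) $x_0=x_1\ne y$ is deterministic, and \eqref{range} holds.\\
We write $\E_n$ for expectation given $\varepsilon_1,\dots,\varepsilon_{n-1}$, and set
\[
b=\frac1{1-\alpha},\qquad\beta=\alpha^2b,\qquad\gamma=\lambda b.
\]
Then \eqref{range} says $1/\gamma>1+2\beta$, and $r_*=1/\gamma-\beta>1$. In the proofs we take $y=0$.
\end{nota}

We use a change of variables that is standard for the heavy ball method \cite{GFJ}:
\[
v_n=x_n-x_{n-1},\quad z_n=x_n+\alpha bv_n,\quad h_n=\gamma(T_nw_n-w_n),\quad e_n=\varepsilon_nh_n.
\]
Then $z_1=x_1$, $v_1=0$ and
\begin{equation}\label{zv}
z_{n+1}=z_n+e_n,\qquad v_{n+1}=\alpha v_n+(1-\alpha)e_n,\qquad w_n=z_n-\beta v_n.
\end{equation}
For $y=0$, the inequality $\|T_nw_n\|\le\|w_n\|$ becomes
\begin{equation}\label{qn}
\ip{h_n}{z_n}\le\beta\ip{h_n}{v_n}-\frac{\|h_n\|^2}{2\gamma}.
\end{equation}
Since $x_n=\alpha x_{n-1}+(1-\alpha)z_n$, each $x_n$ is a convex combination of $z_1,\dots,z_n$. Hence the estimate
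\begin{equation}\label{tail}
\PP\Big[\sup_n\|z_n-y\|\ge t\|x_1-y\|\Big]\le t^{-2r}\qquad(t\ge1)
\end{equation}
implies the same estimate for $(x_n)$.

\begin{rmk}
Taking $x_0=x_1$ corresponds to the requirement $\alpha_1=0$ in \cite[Theorem 3.2(iv)]{WYTP}. The bound on $\lambda$ imposed there implies \eqref{range}. Indeed, with $A=\alpha(1+\alpha)$ and the auxiliary constant $\delta>0$ of that paper, it gives $\lambda<(\delta(1-\alpha^2)-\alpha A)/(\delta(1+A+\alpha\delta))$, and
\begin{multline*}
(1-\alpha)^2\delta(1+A+\alpha\delta)-(\delta(1-\alpha^2)-\alpha A)(1-\alpha+2\alpha^2)\\
=\alpha((1-\alpha)\delta-A)^2+\alpha(1-\alpha)^2(\alpha\delta+A)\ge0.
\end{multline*}
\end{rmk}

\begin{lem}\label{bonami}
(Bonami \cite{Bon}; vector-valued form by Borell \cite{Bor}). Let $F$ map $\mathbb R^N$ into a normed space and be affine in each variable. Let $s$ be uniform on $\{-1,1\}^N$ and $r\ge1$. Then
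\[
\E\|F(s)\|^{2r}\le\big(\E\|F(\sqrt{2r-1}\,s)\|^2\big)^r.
\]
\end{lem}

\begin{lem}\label{group}
Let $\varepsilon$ be a random element of $\{0,1\}^m$ with $\E\varepsilon_i=p$ for all $i$. For real numbers $\Delta_i$, put $\Delta^\pm=\sum_i\max\{\pm\Delta_i,0\}$. If $\psi$ is convex on $[-\Delta^-,\Delta^+]$ and $\psi(0)=0$, then
\[
\E\psi\Big(\sum_i\varepsilon_i\Delta_i\Big)\le p\big(\psi(\Delta^+)+\psi(-\Delta^-)\big).
\]
\end{lem}

\begin{proof}
Let $k_-\le k_+$ be the slopes of the chords of $\psi$ over $[-\Delta^-,0]$ and $[0,\Delta^+]$. If one interval is a point, use the other slope for both. Put $X^\pm=\sum_i\varepsilon_i\max\{\pm\Delta_i,0\}$. By convexity,
\[
\psi(X^+-X^-)\le\max_\pm k_\pm(X^+-X^-)\le k_+X^+-k_-X^-.
\]
It remains to use $\E X^\pm=p\Delta^\pm$.
\end{proof}

\begin{lem}\label{onestep}
Let $\varepsilon$ be as in Lemma \ref{group}, $\bar p=\max\{p,1/2\}$ and $r\ge1$. For $z,h\in H$ put $G=\ip hz+r\|h\|^2/2$ and $G^+=\max\{G,0\}$. Then
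\[
\E\|z+\varepsilon h\|^{2r}\le(\|z\|^2+2\bar pG^+)^r.
\]
\end{lem}

\begin{proof}
Apply Lemma \ref{group} with $\Delta_i=2\ip{h_i}{z_i}+\|h_i\|^2$ and $\psi(x)=(\|z\|^2+x)^r-\|z\|^{2r}$. Let $\tilde h$ be $h$ with the blocks where $\Delta_i<0$ negated. Then $\|z\|^2\pm\Delta^\pm=\|z+h/2\pm\tilde h/2\|^2$. Since $\|z+h/2\|^2+(2r-1)\|\tilde h\|^2/4=\|z\|^2+G$, Lemma \ref{bonami} with $N=1$ gives $\psi(\Delta^+)+\psi(-\Delta^-)\le2\psi(G)$. Finally $2p\psi(G)\le2\bar p\psi(G^+)\le\psi(2\bar pG^+)$, by convexity and $2\bar p\ge1$.
\end{proof}

\begin{thm}\label{general}
In the setting of Notation \ref{nota}, let $k=\max\{p,1/2\}/(1-\alpha^2)$ and let $r_-$ be the positive solution $r$ of
\begin{equation}\label{rminus}
r+2k\alpha^3+2\alpha^2\sqrt{k(r+k\alpha^2)}=1/\gamma.
\end{equation}
Then the following hold:\\
(i) $r_->1$, and $\lambda r_-\to1-\alpha$ as $\lambda\to0$. If $\alpha=0$, then $r_-=r_*=1/\lambda$.\\
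(ii) \eqref{tail} holds with $r=r_-$.
\end{thm}

\begin{proof}
(i) The left side of \eqref{rminus} is increasing in $r$ and nondecreasing in $k$. It equals $1+2\beta$ at $r=1$, $k=1/(1-\alpha^2)$. So $r_->1$, and the other claims are immediate.

(ii) Let $r=r_-$, $c=\alpha^2\sqrt{k/(r+k\alpha^2)}$ and $V_n=\|z_n\|^2+cb^2\|v_n\|^2$. We show that $\E_nV_{n+1}^r\le V_n^r$. For $\alpha=0$ this follows from Lemma \ref{onestep} and \eqref{qn}. For $\alpha>0$, apply Lemma \ref{onestep} in $\bigoplus_i(H_i\oplus H_i)$ to the vectors $(z_n,\sqrt c\,\alpha bv_n)$ and $(h_n,\sqrt c\,h_n)$. The first has squared norm $V_n-c(1-\alpha^2)b^2\|v_n\|^2$. Equation \eqref{rminus} reads $1/\gamma-r(1+c)=k\alpha^2(\alpha+c)^2/c$, so \eqref{qn} gives
\[
G\le\alpha(\alpha+c)\ip{h_n}{bv_n}-\frac{k\alpha^2(\alpha+c)^2}{2c}\|h_n\|^2\le\frac{cb^2\|v_n\|^2}{2k}.
\]
Thus $2\bar pG^+\le c(1-\alpha^2)b^2\|v_n\|^2$, as required. The maximal inequality for the nonnegative supermartingale $(V_n^r)$ yields \eqref{tail}.
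\end{proof}

\section{The exact exponent of the stochastic inertial block-coordinate algorithm}

For $\alpha>0$ the difference $r_*-r_-$ is of order $\lambda^{-1/2}$ as $\lambda\to0$. The loss arises because $V_n$ penalizes the component of $v_n$ along $z_n$. Below, the quadratic penalty involves only the orthogonal component. This leaves a cubic error, which we cancel by a corrector, in the spirit of the perturbed Lyapunov functions of \cite{Ku}.

\begin{thm}\label{exact}
There is an absolute constant $c_0>0$ such that, in the setting of Notation \ref{nota}, \eqref{tail} holds with $r=r_*$ whenever $\lambda\le c_0(1-\alpha)^2$.
\end{thm}

\begin{proof}
Write $r=r_*$ and $\vartheta=b/r$. Then $1/\gamma=r+\beta$, $\max\{1,\beta\}\le b$ and $\vartheta\le c_0/(1-c_0)$. So we may assume that $\vartheta$, and hence $1/r$, is as small as we wish. In this proof $c,C>0$ and the constants in $O(\cdot)$ are absolute, and do not depend on the number $K$ below.

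\medskip\noindent
Step 1. \emph{The Lyapunov function.} We have
\begin{equation}\label{cone}
z_n\ne0,\qquad\|v_n\|\le4\|z_n\|/r,\qquad\|h_n\|\le3\|z_n\|/r.
\end{equation}
Indeed, suppose $\|z_n\|=1$ and $\|v_n\|\le4/r$. Then $\|h_n\|\le2\gamma\|w_n\|\le2(1+4\vartheta)/r\le3/r$. Therefore $\|v_{n+1}\|\le\frac4r(1-\frac1{4b})$ and $\|z_{n+1}\|\ge1-\frac3r\ge1-\frac1{4b}$ for $\vartheta\le1/12$. Scaling and induction give \eqref{cone}.

Let $\mu=-2(r+\alpha b)$ and $K\ge4$. For a state $(z,v)$ put
\begin{gather*}
a=\frac{\ip vz}{\|z\|^2},\qquad M=\frac{\|v\|^2}{\|z\|^2}-a^2,\qquad
\Psi_1=\beta b(1+\mu a)M,\qquad\Psi_2=Kr^2b^2\frac{\|v\|^4}{\|z\|^4},\\
W=\|z\|^{2r}\exp\big(r(\Psi_1+\Psi_2)\big).
\end{gather*}
Since $1+\mu a\ge-\mu^2a^2/4\ge-4r^2a^2$, we have $W\ge\|z\|^{2r}$, with equality if $v=0$. So it suffices to show that $W(z_n,v_n)$ is a supermartingale. We fix $n$, condition on the past, drop the index, and mark values at time $n+1$ by a superscript $+$. By homogeneity we take $\|z\|=1$.

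\medskip\noindent
Step 2. \emph{Moments of the increment.} Let $\Pi$ be the projection onto $z^\perp$, and put
\[
\eta=\|h\|,\quad j=\ip hz,\quad\rho=\ip ez,\quad\xi=\Pi v,\quad g=\tfrac12\Pi h,\quad G=\beta\ip hv-\tfrac12\beta\eta^2.
\]
Let $d\ge0$ be the difference of the two sides of \eqref{qn}. Then
\begin{equation}\label{j}
j=G-\tfrac12r\eta^2-d,\qquad d\le C/r,\qquad|j|\le d+Cr\eta(\eta+\|v\|).
\end{equation}
Consider the symmetric bilinear form
\[
Q(u,u')=\frac p2\big(\eta^2\ip u{u'}+\ip hu\ip h{u'}\big)-\E\ip eu\ip e{u'},\qquad S=Q(z,z).
\]
Lemma \ref{group} with $\psi(x)=x^2$ and $\Delta_i=\ip{h_i}{u_i}$ shows that $0\le Q(u,u)\le p\eta^2\|u\|^2$. Hence $|Q(z,u)|\le\sqrt{pS}\,\eta\|u\|$. The same lemma for $1-\varepsilon$ gives $\E(j-\rho)^2\le\frac{1-p}2(\eta^2+j^2)$. As $\eta^2=4\|g\|^2+j^2$, this means
\begin{equation}\label{largep}
S\ge2(2p-1)\|g\|^2.
\end{equation}
We measure errors by
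\[
\mathcal R=\vartheta(pd+rS)+r^2b\,\Theta+r\beta\Lambda\sqrt\Theta,
\]
where
\[
\Theta=p\eta^4+\|v\|^4,\qquad\Lambda=\big(\|\xi-2pg\|^2+2p|1-2p|\,\|g\|^2\big)^{1/2}.
\]
By \eqref{cone} and \eqref{j},
\begin{equation}\label{jneg}
r\beta p(\eta+\|v\|)^2|j|=O(\mathcal R).
\end{equation}
Put $X_1=\|\xi\|^2$, $X_2=\ip\xi e$, $X_3=\|\Pi e\|^2=\|e\|^2-\rho^2$ and $\sigma=2p\|g\|^2$. We claim that
\begin{equation}\label{cubic}
r\beta a(\E X_k-\sigma)=O(\mathcal R),\qquad r\beta\,\E(\rho X_k)=O(\mathcal R)\qquad(k=1,2,3).
\end{equation}
For the first claim, note that $\E X_2=2p\ip\xi g$ and $\E X_3=\sigma+S$. Thus
\[
\E X_2-\sigma=2p\ip{\xi-2pg}g-2p(1-2p)\|g\|^2,\qquad X_1-\E X_2=\ip\xi{\xi-2pg}.
\]
Both are $O(\Lambda\Theta^{1/4})$, while $|a|\le\min\{\Theta^{1/4},4/r\}$. This proves the first claim.

For the second, $\|e\|^2=\ip eh$ gives
\[
\E(\rho X_1)=pj\|\xi\|^2,\quad\E(\rho X_2)=\tfrac p2j\ip h\xi-Q(z,\xi),\quad\E(\rho\|e\|^2)=p\eta^2j-Q(z,h).
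\]
These are controlled by \eqref{jneg} and $r\beta\sqrt{S\Theta}\le bS+r^2b\Theta$. It remains to bound $\E\rho^3$. Since $\sum_i|\ip{h_i}{z_i}|\le\eta$, we have $\E|\rho|\le p\eta$ and $|\rho|\le\bar\rho:=(\eta+|j|)/2\le\eta$. So $\E[|\rho|(\bar\rho-|\rho|)]\le S+p\eta|j|/2$, and
\[
|\E\rho^3|\le\bar\rho^2|\E\rho|+2\bar\rho\,\E[|\rho|(\bar\rho-|\rho|)]\le2p\eta^2|j|+2\eta S.
\]
This proves \eqref{cubic}.

\medskip\noindent
Step 3. \emph{The leading factor.} We show that $F=\|z+e\|^{2r}$ satisfies
\begin{equation}\label{lead}
(\E F-1)/r\le2pG-c(pd+rS+pr^3\eta^4)+Cr^2b\,\Theta.
\end{equation}
Let $u=z+h/2$, $A=\ip hu=j+\eta^2/2$ and $B=\eta\|u\|$. Then $\|z+e\|^2=1+\sum_i\varepsilon_i\Delta_i$ with $\Delta_i=2\ip{h_i}{u_i}$, and $\pm\Delta^\pm=A\pm B'$ for some $0\le B'\le B$. For a small absolute $c$, the function $\psi(x)=(1+x)^r-1-cr^2x^2$ is convex on $[-8/r,8/r]$, which contains $A\pm B$. Apply Lemma \ref{group} and then replace $B'$ by $B$, as convexity allows. We obtain
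\[
\E F-1\le2p(\Phi-1)-4cr^2Q(u,u),\qquad\Phi=\tfrac12\big((1+A+B)^r+(1+A-B)^r\big).
\]
Here $4Q(u,u)\ge2S-p\eta^4$, because $Q$ is positive semidefinite and $z=u-h/2$.

Put $\tau=B/(1+A)$, so that $\tau^2=\eta^2(1+O(|j|+\eta^2))$. Then
\[
\Phi=(1+A)^r(1-\tau^2)^{r/2}\cosh(r\operatorname{artanh}\tau).
\]
On bounded intervals, $\log\cosh x\le x^2/2-cx^4$. Using \eqref{j}, we get
\begin{align*}
r^{-1}\log\Phi&\le j+\tfrac12r\eta^2-cr^3\eta^4+Cr\eta^2(|j|+\eta^2)\\
&\le\big[G+Cr^2\eta^3(\eta+\|v\|)\big]-\big[d/2+cr^3\eta^4\big].
\end{align*}
Denote the two brackets by $x/r$ and $x'/r$. Then $|x|\le Crb(\eta+\|v\|)^2\le C$ and $0\le x'\le C$. Hence $\Phi\le1+x+Cx^2-cx'$, which gives \eqref{lead}.

\medskip\noindent
Step 4. \emph{The corrector.} Put $\omega=\|e\|+\|v\|$. Then $\omega\le7/r$ and $\E\omega^4\le C\Theta$. We have $v^+=a'z+\xi'$ with $a'=\alpha a+(1-\alpha)\rho$ and $\xi'=\alpha\xi+(1-\alpha)\Pi e$. Expanding $\|z^+\|^{-2}=1-2\rho+O(\omega^2)$ gives
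\[
a^+=a'-a'\rho+\ip{\xi'}e+O(\omega^3),\qquad M^+=(1-2\rho)\|\xi'\|^2-2a'\ip{\xi'}e+O(\omega^4).
\]
Moreover, $\ip{\xi'}e=\alpha X_2+(1-\alpha)X_3$ and
\[
\Gamma:=b(\|\xi'\|^2-\|\xi\|^2)=-(1+\alpha)X_1+2\alpha X_2+(1-\alpha)X_3.
\]
Since $ba'=\alpha ba+\rho$, it follows that
\begin{align*}
\Psi_1^+-\Psi_1={}&\beta\Gamma+\beta a\big[\mu(\alpha\Gamma-X_1)-2\alpha b\ip{\xi'}e\big]\\
&+\beta\rho\big[(\mu-2b)\|\xi'\|^2-2\ip{\xi'}e\big]+O(rb^2\omega^4).
\end{align*}
In particular, $\Psi_1^+-\Psi_1=\beta\Gamma+O(rb\omega^3)=O(b\omega^2)$. Let $Z=F\exp(r(\Psi_1^+-\Psi_1))$. Then $c\le Z\le C$, and $F=1+2r\rho+O(r^2\omega^2)$ gives
\[
(Z-F)/r=\Psi_1^+-\Psi_1+2r\beta\rho\Gamma+O(r^2b\omega^4).
\]
Both square brackets, and also $2r\Gamma$, are linear combinations of $X_1,X_2,X_3$ with coefficients $O(r)$. By \eqref{cubic} and the choice of $\mu$,
\begin{equation}\label{corr}
\E(Z-F)/r=\beta\E\Gamma-\beta a\sigma(\mu+2\alpha b)+O(\mathcal R)=\beta\E\Gamma+2r\beta a\sigma+O(\mathcal R).
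\end{equation}

\medskip\noindent
Step 5. \emph{Conclusion.} By the definition of $G$,
\[
2pG=2\beta(\E X_2-\sigma)+2p\beta aj-p\beta j^2.
\]
This identity, \eqref{jneg} and \eqref{cubic} show that $\beta a\cdot2pG=O(\mathcal R)$. Hence, by \eqref{j},
\[
2p\beta aj=\beta a(2pG-2r\sigma-prj^2-2pd)=-2r\beta a\sigma+O(\mathcal R).
\]
So the cubic terms cancel when \eqref{lead} and \eqref{corr} are added. The remaining quadratic terms are $\beta$ times
\begin{align*}
2(\E X_2-\sigma)+\E\Gamma&=-(1+\alpha)\big(\|\xi-2pg\|^2+2p(1-2p)\|g\|^2\big)+(1-\alpha)S\\
&\le-\Lambda^2+4S,
\end{align*}
where we used \eqref{largep} if $p>1/2$. Therefore
\[
(\E Z-1)/r\le-c(pd+rS+pr^3\eta^4)-\beta\Lambda^2+C\mathcal R.
\]
Next, $\|v^+\|^4\le\alpha\|v\|^4+(1-\alpha)\|e\|^4$ and $\|z^+\|^{-4}\le1+C\vartheta/b$. Thus
\[
r(\Psi_2^+-\Psi_2)\le2Kr^3b\|e\|^4-\tfrac12Kr^3b\|v\|^4.
\]
If $K\vartheta\le1$, both terms are bounded by an absolute constant, and so
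\[
W^+/W\le Z+Kr^3b(C\|e\|^4-c\|v\|^4).
\]
Finally, $\E\|e\|^4\le p\eta^4$ and $Cr\beta\Lambda\sqrt\Theta\le\beta\Lambda^2+C^2r^2b\Theta$. Altogether,
\begin{align*}
\frac1r\Big(\frac{\E W^+}W-1\Big)\le{}&-(c-C\vartheta)(pd+rS)-\big(c-C(K+1)\vartheta\big)pr^3\eta^4\\
&-(cK-C)r^2b\|v\|^4.
\end{align*}
Choose first $K$ large and then $c_0$ small. The right side is then nonpositive.
\end{proof}

For affine operators and two blocks, Lemma \ref{bonami} can be applied to the whole trajectory at once. This removes the smallness condition on $\lambda$.

\begin{thm}\label{affine}
In the setting of Notation \ref{nota}, suppose that $m=2$, that $\varepsilon_n$ is uniform on $\{(1,0),(0,1)\}$, and that the $T_n$ are affine. For $1\le r<r_*$ there is $C=C(\alpha,\lambda,r)$ such that
\[
\E\sup_n\|x_n-y\|^{2r}+\E\Big(\sum_n\|T_nw_n-w_n\|^2\Big)^r\le C\|x_1-y\|^{2r}.
\]
\end{thm}

\begin{proof}
With $y=0$ the $T_n$ are linear. We have $e_n=(h_n+s_nUh_n)/2$, where $U=\operatorname{diag}(I,-I)$ and the $s_n$ are independent random signs. Fix $N$. The vectors $(z_n)_{n\le N}$ and $(h_n)_{n\le N}$ are affine in each sign. Equip them with the maximum norm and the Hilbert norm respectively. By Lemma \ref{bonami}, it suffices to prove
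\begin{equation}\label{L2}
\E\max_{n\le N}\|z_n\|^2+\E\sum_{n\le N}\|h_n\|^2\le C\|x_1\|^2
\end{equation}
for the modified recursion \eqref{zv} in which $e_n=h_n/2+s_ng_n$ and $g_n=\sqrt{2r-1}\,Uh_n/2$. We use this recursion from now on. It still satisfies \eqref{qn}.

\medskip\noindent
Step 1. We show that, for each $k<N$,
\begin{equation}\label{resp}
\sum_{n=k+1}^N\alpha^{n-1-k}\E\ip{h_n}{s_kg_k}\le0.
\end{equation}
For $n>k$ put $h_n'=\E_k(s_kh_n)$ and $w_n'=\E_k(s_kw_n)$. By linearity, $h_n'=\gamma(T_n-I)w_n'$, so $\ip{h_n'}{w_n'}\le-\|h_n'\|^2/(2\gamma)$. By \eqref{zv} and independence,
\begin{gather*}
w_n'=(1-\alpha^{n-k+1})g_k+z_n''-\beta v_n'',\\
z_n''=\frac12\sum_{k<l<n}h_l',\qquad v_n''=\frac{1-\alpha}2\sum_{k<l<n}\alpha^{n-1-l}h_l'.
\end{gather*}
Sum over $k<n\le N'$ for any $N'$. Telescoping $\|z_n''\|^2$ gives $\sum\ip{h_n'}{z_n''}\ge-\frac14\sum\|h_n'\|^2$. Young's convolution inequality gives $\sum\ip{h_n'}{v_n''}\le\frac12\sum\|h_n'\|^2$. Hence
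\[
\sum_{n=k+1}^{N'}(1-\alpha^{n-k+1})\ip{h_n'}{g_k}\le-\Big(\frac{r_*}2-\frac14\Big)\sum_{n=k+1}^{N'}\|h_n'\|^2\le0.
\]
The weights $\alpha^{n-1-k}/(1-\alpha^{n-k+1})$ are nonnegative and nonincreasing in $n$. Abel summation, followed by taking expectations, gives \eqref{resp}.

\medskip\noindent
Step 2. Since $v_n=(1-\alpha)\sum_{k<n}\alpha^{n-1-k}(h_k/2+s_kg_k)$, Young's inequality and \eqref{resp} give $\E\sum_{n\le N}\ip{h_n}{v_n}\le\frac12\E\sum_{n\le N}\|h_n\|^2$. By \eqref{qn},
\begin{equation}\label{energy}
\|z_{n+1}\|^2-\|z_n\|^2\le\beta\ip{h_n}{v_n}-\frac{\|h_n\|^2}{2\gamma}+\|e_n\|^2+2s_n\ip{g_n}{z_n}.
\end{equation}
As $\E_n\|e_n\|^2=r\|h_n\|^2/2$, summation yields $(r_*-r)\E\sum_{n\le N}\|h_n\|^2\le2\|x_1\|^2$.

Along every path, $\sum_{n\le N}\|v_n\|^2\le\sum_{n\le N}\|e_n\|^2\le C\sum_{n\le N}\|h_n\|^2$. Davis's inequality \cite{D} bounds the expected maximum modulus of a martingale by a constant times its expected square function. Applied to the last term of \eqref{energy}, it gives
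\[
\E\max_{n\le N}\|z_n\|^2\le C\|x_1\|^2+C\,\E\Big[\max_{n\le N}\|z_n\|\Big(\sum_{n\le N}\|h_n\|^2\Big)^{1/2}\Big].
\]
The Cauchy-Schwarz inequality now gives \eqref{L2}, with $C$ independent of $N$.
\end{proof}

\section{Lower bounds from planar rotations}

\begin{nota}\label{ex}
Fix $\alpha,\lambda$ satisfying \eqref{range} and $m\ge2$. Let $H=\mathbb R^m$, and activate one uniformly chosen coordinate at each step, so that $p=1/m$. Identify the first two coordinates with $\mathbb C$. The other coordinates start at zero and $T_n$ maps them to zero, so we omit them. For small $\phi>0$ let
\[
T_nw=e^{i(\phi c_n+f(w))}w,\qquad T_n0=0.
\]
The numbers $c_n$ are deterministic and constant on consecutive runs of length $L=\lceil\phi^{-1/4}\rceil$. Their moduli lie between a fixed positive number and $1$. We call $(c_n)$ balanced if $|\sum_{n\le N}c_n|\le L$ for all $N$; the default choice is $c_n=\pm1$ with alternating runs. We consider three families, each with an exponent $\varrho$:\\
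(a) $m=2$, $f=0$ and $(c_n)$ balanced; $\varrho=r_*$.\\
(b) $f(w)=-\phi^{3/2}\sin(\arg w-\pi/4)$ and $(c_n)$ balanced; $\varrho=1/\gamma-2p\beta$.\\
(c) $f=0$ and $c_n\equiv1$; $\varrho=2(1/\gamma-2p\beta)-1$.\\
We start from $x_0=x_1=e^{i\pi/4}$. In case (c), the two lemmas below also allow any state with $z_1\ne0$ and $|v_1|\le4\gamma\phi|z_1|$, and they hold uniformly over these states.
\end{nota}

All these operators are continuous and quasinonexpansive, with $Fix(T_n)=\{0\}$. In (a) they are rotations, and in (c) they are one fixed linear nonexpansive operator. Put $s_n=1$, $-1$ or $0$ according as the first, the second or another coordinate is active. Then $e_n=(s_n^2h_n+s_n\overline{h_n})/2$. We write $\phi_n=\phi c_n+f(w_n)$ and $\log z_n=\log|z_n|+i\theta_n$, with branches chosen so that $|\theta_{n+1}-\theta_n|\le\pi$. Constants in this section do not depend on $\phi$ or $n$.

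\begin{lem}\label{expand}
Fix $C_1>0$. For $N\le C_1\phi^{-2}$,
\[
\log z_{N+1}-\log z_1=M_N+ip\gamma\sum_{n\le N}\phi_n+\frac{p\gamma^2\phi^2}2\sum_{n\le N}c_n^2\Big(\frac{1+e^{-4i\theta_n}}2-\frac1\gamma+2p\beta\Big)+R_N,
\]
where $\max_N|R_N|\to0$ in $L^2$ as $\phi\to0$, and $M$ is the martingale
\[
M_N=\frac{i\gamma\phi}2\sum_{n\le N}c_n\big(s_n^2-2p-s_ne^{-2i\theta_n}\big).
\]
\end{lem}

\begin{proof}
Let $\nu_n=v_n/z_n$ and $\zeta_n=e_n/z_n$, so that $\nu_{n+1}=(\alpha\nu_n+(1-\alpha)\zeta_n)/(1+\zeta_n)$. For small $\phi$, induction gives $|\nu_n|\le4\gamma\phi$ and $|\zeta_n|\le2\gamma\phi$. Consequently,
\begin{align*}
h_n/z_n&=\gamma(e^{i\phi_n}-1)(1-\beta\nu_n)=\gamma(i\phi_n-\phi_n^2/2-i\beta\phi_n\nu_n)+O(\phi^3),\\
\zeta_n&=\tfrac12i\gamma\phi_n(s_n^2-s_ne^{-2i\theta_n})+O(\phi^2).
\end{align*}
Since $\E_n\zeta_n=ph_n/z_n$, we obtain
\begin{equation}\label{drift}
\E_n\log(1+\zeta_n)=p\gamma\Big(i\phi_n-\frac{\phi_n^2}2-i\beta\phi_n\nu_n\Big)+\frac{p\gamma^2\phi_n^2}4(1+e^{-4i\theta_n})+O(\phi^3).
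\end{equation}
The sum of the centred variables $\log(1+\zeta_n)-\E_n\log(1+\zeta_n)$ differs from $M_N$ by a martingale with increments $O(\phi^{3/2})$. By Doob's inequality this difference can be put into $R_N$. Replacing $\phi_n$ by $\phi c_n$ in the second order terms of \eqref{drift} costs $O(N\phi^{5/2})=o(1)$.

It remains to evaluate $\phi\sum c_n\nu_n$. The recursion for $\nu_n$ gives
\[
\nu_n=ip\gamma\phi c_n+(\zeta_n-\E_n\zeta_n)+b(\nu_n-\nu_{n+1})+O(\phi^{3/2}).
\]
Multiply by $\phi c_n$ and sum. The second term gives a martingale of variance $O(N\phi^4)$. The third telescopes on each run and contributes $O(\phi^2(N/L+1))$. The last contributes $O(N\phi^{5/2})$. All three go into $R_N$, leaving $ip\gamma\phi^2\sum c_n^2$.
\end{proof}

Define a clock by $u_N=\frac12p\gamma^2\phi^2\sum_{n\le N}c_n^2$ in cases (a) and (b), and by half of this in case (c). Let $Y^\phi$ be the piecewise linear function with $Y^\phi(u_N)=\log|z_{N+1}/z_1|$.

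\begin{lem}\label{limit}
In each of the three cases, as $\phi\to0$, $Y^\phi$ converges in law on compact intervals to $Y(u)=B(u)-\varrho u$, where $B$ is a standard Brownian motion.
\end{lem}

\begin{proof}
Take real parts in Lemma \ref{expand}. Up to the common factor $\frac12p\gamma^2\phi^2c_n^2$, step $n$ contributes the drift $\cos^22\theta_n-1/\gamma+2p\beta$ and the conditional variance $\sin^22\theta_n$. Martingales with uniformly vanishing jumps, whose predictable quadratic variations converge in probability to $u$, converge in law to $B$ \cite[Theorem 7.1.4]{EK}. So it suffices to show that, over $N=O(\phi^{-2})$ steps, $\cos^22\theta_n$ averages to $0$ in cases (a) and (b), and to $1/2$ in case (c). Put $\chi_n=\theta_n-\pi/4$.

(a) Take imaginary parts in Lemma \ref{expand}. Here $s_n^2=2p$ and $\sum\phi_n=O(L\phi)=o(1)$. Both $\cos2\theta_n$ and $\sin4\theta_n$ are $O(|\chi_n|)$, and $\chi_1=0$. Thus
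\[
\E\chi_{N+1}^2\le C\phi^2\sum_{n\le N}\E\chi_n^2+o(1).
\]
By Gronwall's lemma, $\max_N\E\chi_N^2\to0$.

(b) We have $\arg w_n=\theta_n+O(\phi)$ and $\chi_{n+1}-\chi_n=O(\phi)$. By \eqref{drift},
\[
\E_n\cos\chi_{n+1}-\cos\chi_n=-p\gamma\phi c_n\sin\chi_n+p\gamma\phi^{3/2}\sin^2\chi_n+O(\phi^2).
\]
Summation by parts gives $\phi\sum c_n\sin\chi_n=O(L\phi(1+N\phi))=O(L)$. Therefore $\phi^2\sum\E\sin^2\chi_n=O(L\phi^{1/2})\to0$. It remains to note that $\cos^22\theta_n\le4\sin^2\chi_n$.

(c) By \eqref{drift}, $\E_ne^{4i\theta_{n+1}}-e^{4i\theta_n}=4ip\gamma\phi e^{4i\theta_n}+O(\phi^2)$. Summing shows that $\phi\sum e^{4i\theta_n}$ is a bounded term plus a martingale of bounded variance. So $\phi^2\sum\cos4\theta_n\to0$ in $L^2$.
\end{proof}

\begin{thm}\label{lower}
Let $\alpha,\lambda$ satisfy \eqref{range}. For the families of Notation \ref{ex} the following hold:\\
(i) For every $t>1$, $\liminf_{\phi\to0}\PP[\sup_n|x_n|\ge t]\ge t^{-2\varrho}$.\\
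(ii) In case (c), if $q>2\varrho$, then $\E\sup_n|x_n|^q=+\infty$ for every sufficiently small $\phi>0$.
\end{thm}

\begin{proof}
(i) We have $x_n=z_n(1+O(\phi))$ and $\PP[\sup_uY(u)>\log t]=t^{-2\varrho}$. Apply Lemma \ref{limit} to the open event $\{\max_{u\le U}Y(u)>\log t\}$, and let $U\to\infty$.

(ii) Choose $q'\in(2\varrho,q)$. For small $\phi$, from every state with $|v|\le4\gamma\phi|z|$, the modulus $|z_n|$ doubles at some time with probability at least $2^{-q'}$. This set of states is invariant. The strong Markov property gives $\PP[\sup_n|z_n|\ge2^k]\ge2^{-kq'}$ for all $k$, and the claim follows.
\end{proof}

Theorems \ref{general}, \ref{exact}, \ref{affine} and \ref{lower} combine as follows. Part (ii) uses family (b), and the necessity in (iii) uses family (a) and Fatou's lemma.

\begin{cor}\label{sharp}
In the setting of Notation \ref{nota} the following hold:\\
(i) If $\alpha=0$ or $\lambda\le c_0(1-\alpha)^2$, then \eqref{main} holds.\\
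(ii) If $\alpha=0$, the supremum in \eqref{main} is still $t^{-2/\lambda}$ when one uniformly chosen block out of any fixed number $m\ge2$ is activated.\\
(iii) For the operators and the sweeping rule of Theorem \ref{affine}, the $q$-th moment of $\sup_n\|x_n-y\|/\|x_1-y\|$ is bounded over all instances if and only if $q<2r_*$.
\end{cor}

\begin{rmk}\label{unequal}
The assumption of equal probabilities cannot be dropped. Activate the first of two scalar blocks with probability $p_1$, and otherwise the second, so $p_2=1-p_1$. Start at rest at $(0,1)$ and apply the rotation by $-\pi/2$ once. With probability $p_1$ this gives $z=(\gamma,1)$. Next apply the rotation by $\phi$ for $\lfloor u/\phi\rfloor$ steps. As $\phi\to0$, the velocity dies out and the accumulated noise has variance $O(\phi)$. So $z$ follows, in probability, the flow $(\dot z_1,\dot z_2)=\gamma(-p_1z_2,p_2z_1)$. This flow conserves $z_1^2/p_1+z_2^2/p_2$, and for a suitable $u$ it ends at $(0,R)$ with $R^2=1+\gamma^2p_2/p_1$. Repeating the cycle $k$ times, with $\phi$ small enough, gives $\PP[\sup_n\|x_n\|\ge R^k/2]\ge p_1^k/2$. For any $q>2$ we have $p_1R^q>1$ when $p_1$ is small. For that rule, no tail bound $Ct^{-q}$ holds uniformly over the operators.
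\end{rmk}

\section{Applications}

\subsection{Residual bounds with high probability}

\begin{thm}\label{resup}
In the setting of Notation \ref{nota}, let $r=r_-$, or let $r=r_*$ if $\lambda\le c_0(1-\alpha)^2$. For $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\sum_{n\ge1}\|T_nw_n-w_n\|^2\le\frac{5r^2}{(r-1)\,p\gamma^2(1/\gamma-1-2\beta)}\ \delta^{-1/r}\,\|x_1-y\|^2.
\]
On the same event, $N\min_{n\le N}\|T_nw_n-w_n\|^2$ obeys this bound for all $N$.
\end{thm}

\begin{proof}
Normalize $\|x_1\|=1$. Put $\kappa=p(1/\gamma-1-2\beta)$, $z^*=\sup_n\|z_n\|$ and
\[
V_n=\|z_n\|^2+\beta b\|v_n\|^2=\|z_n\|^2+\|z_n-x_n\|^2\le5(z^*)^2.
\]
From \eqref{zv} and \eqref{qn} we get the usual second moment estimate
\begin{align*}
\E_nV_{n+1}-V_n&\le p\big(1-1/\gamma+(1-\alpha)\beta\big)\|h_n\|^2+(1+\alpha)\beta\big(2p\ip{h_n}{v_n}-\|v_n\|^2\big)\\
&\le-\kappa\|h_n\|^2.
\end{align*}
We now use the stopping argument of Garsia and Neveu (see \cite{G}). Let $A_n=\kappa\sum_{k\le n}\|h_k\|^2$, $A=\lim A_n$ and $I(u)=\E\max\{A-u,0\}\le1$. If $\nu$ is the first $n$ with $A_n>u$, then
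\[
I(u)\le\E[A-A_{\nu-1};\nu<\infty]\le\E[V_\nu;\nu<\infty]\le5\E[(z^*)^2;A>u].
\]
Put $r'=r/(r-1)$. By \eqref{tail}, the right side is at most
\[
5\int_0^\infty\min\{\PP[A>u],s^{-r}\}\,ds=5r'\,\PP[A>u]^{1/r'}.
\]
Since $I'(u)=-\PP[A>u]$ almost everywhere, we have $-I'\ge(I/(5r'))^{r'}$. Integration gives $I(u)\le(5r')^r((r-1)/u)^{r-1}$. With $u=s/r'$ we conclude that $\PP[A>s]\le I(u)/(s-u)\le(5rr'/s)^r$.
\end{proof}

\begin{thm}\label{reslow}
Let $\alpha,\lambda$ satisfy \eqref{range}, and fix a family from Notation \ref{ex}. There is $c>0$ such that, for all small $\delta>0$ and all $N\ge N_0(\delta)$, the following hold:\\
(i) Some member of the family satisfies
\[
\PP\Big[\sum_{n\le N}|T_nw_n-w_n|^2\ge c\,\delta^{-1/\varrho}\Big]>\delta.
\]
(ii) In cases (a) and (b), some member satisfies
\[
\PP\Big[N\min_{n\le N}|T_nw_n-w_n|^2\ge c\big(\delta\sqrt{\log(1/\delta)}\big)^{-1/\varrho}\Big]>\delta.
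\]
\end{thm}

\begin{proof}
We have $|T_nw_n-w_n|=(1+o(1))\phi|c_n||z_n|$, uniformly as $\phi\to0$.

(i) Take $|c_n|=1$ and choose $\phi$ so that $u_N=U$, with $U$ fixed. By Lemma \ref{limit}, as $N\to\infty$ the sum converges in law to a constant multiple of $\int_0^Ue^{2Y}$. For $t\ge1$, the strong Markov property at the hitting time of $\log t$ gives
\[
\PP\Big[\int_0^\infty e^{2Y}>t^2\Big]\ge t^{-2\varrho}\,\PP\Big[\int_0^\infty e^{2Y}>1\Big].
\]
Choose $t$ so that the right side is $2\delta$, and then take $U$ and $N$ large.

(ii) Let $\ell=\log t\ge1$ and $U=\ell/\varrho$. Choose $\phi$ so that $\frac12p\gamma^2\phi^2N=U+t^2$. Use runs of alternating sign. Take $|c_n|=1$ until the end of the first even-numbered run at which the clock exceeds $U$, and $|c_n|=1/t$ afterwards. Then $(c_n)$ is balanced and $u_N\to U+1$. Consider the open event
\[
Y>-1\ \text{ on }[0,U],\qquad Y>\ell-1\ \text{ on }[U,U+2].
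\]
If $Y^\phi$ belongs to it and $N$ is large, the first $N$ residuals all exceed $\phi/3$. Then $N$ times their smallest square is at least $2t^2/(9p\gamma^2)$.

By the reflection principle, the density of $Y(U)$ on $\{\min_{[0,U]}Y>-1\}$ is
\[
(2\pi U)^{-1/2}e^{-(x+\varrho U)^2/(2U)}\big(1-e^{-2(x+1)/U}\big),\qquad x>-1.
\]
On $[\ell,\ell+1]$ it is at least $c\,t^{-2\varrho}\ell^{-1/2}$. From there, $Y$ stays above $\ell-1$ for two more time units with probability bounded below. So the event has probability at least $c\,t^{-2\varrho}\ell^{-1/2}$. This exceeds $2\delta$ when $t^{2\varrho}$ is a small constant times $(\delta\sqrt{\log(1/\delta)})^{-1}$. Lemma \ref{limit} completes the proof.
\end{proof}

Family (a) has $\varrho=r_*$. Hence, if $\alpha=0$ or $\lambda\le c_0(1-\alpha)^2$, the order $\delta^{-1/r_*}$ is optimal for the sum of squared residuals. For the best iterate it is optimal up to a power of $\log(1/\delta)$. These statements concern a single run of \eqref{alg}, without restarts.

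\subsection{Block-coordinate proximal algorithms for monotone inclusion problems}

Let $A_n$ be maximally monotone operators with a common zero $y$, and let $J_{A_n}=(I+A_n)^{-1}$. Using $J_{A_n}$ in \eqref{alg} with relaxation $2\lambda$ is the same as using the nonexpansive operator $T_n=2J_{A_n}-I$ with relaxation $\lambda$. The rotation by $\phi$ arises from the skew operator $Aw=-i\tan(\phi/2)w$, which is the saddle operator of a bilinear function. So the results above carry over. For $\alpha=0$ and $\lambda=1/2$, Theorems \ref{general}, \ref{lower}, \ref{resup} and \ref{reslow} give the following.

\begin{cor}
Let $x_{n+1}=x_n+\varepsilon_n(J_{A_n}x_n-x_n)$, with $(\varepsilon_n)$ as in Notation \ref{nota} and $x_1\ne y$. Then the following hold:\\
(i) $\PP[\sup_n\|x_n-y\|\ge t\|x_1-y\|]\le t^{-4}$ for all $t>1$.\\
(ii) With probability at least $1-\delta$, $\sum_n\|J_{A_n}x_n-x_n\|^2\le20\|x_1-y\|^2/(p\sqrt\delta)$.\\
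(iii) For two scalar blocks chosen by a fair coin and sequences of skew operators, neither the bound in (i) nor the order $\delta^{-1/2}$ in (ii) can be improved.\\
(iv) For the same rule and every $q>6$, some fixed skew operator $A_n\equiv A$ on $\mathbb R^2$ has $\E\sup_n\|x_n\|^q=+\infty$.
\end{cor}

\begin{rmk}
We close with a comparison to earlier results and the cases left open.\\
(i) For equal probabilities and constant parameters, Theorems \ref{general} and \ref{resup} improve the orders $t^{-2}$ and $1/\delta$ that the arguments of \cite{CP,WYTP} provide, on the whole range \eqref{range}. By Remark \ref{unequal}, no tail exponent above $2$ is valid for all the sweeping rules admitted there.\\
(ii) In the more general framework of \cite[Theorem 3.2]{CM}, almost sure strong convergence implies strong convergence in $L^1$ and weak convergence in $L^2$. In the setting of Notation \ref{nota}, Theorem \ref{general} and dominated convergence upgrade it to strong convergence in $L^q$ for all $q<2r_-$, in particular in $L^2$.\\
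(iii) As in \cite{DMNSSW}, the number of finite moments is governed by the reciprocal of the step size. Under its assumptions, \eqref{main} gives the exact worst-case tail, including the effect of inertia, with no linearity or contraction hypothesis.\\
(iv) If $\alpha>0$ and $\lambda>c_0(1-\alpha)^2$, we have not determined the exponent for nonlinear operators; for the fair coin rule it lies in $[2r_-,2r_*]$. The constant $c_0$ has not been computed. The worst case for one fixed nonexpansive operator is also open; for $\alpha=0$ its exponent lies between $2/\lambda$ and $4/\lambda-2$.
\end{rmk}

\end{document}
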